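# A direct proof of Gaussian confidence intervals for the implicit Euler scheme of granular media equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the granular media equation with an even, uniformly convex potential whose gradient is locally Lipschitz with polynomial growth. We give a short proof of Malrieu's Gaussian confidence intervals for the approximation of the equilibrium by an implicit Euler particle scheme, started from a deterministic configuration or from a random one with suitable Gaussian tails. The scheme is compared directly with independent stationary nonlinear processes. Their drift is automatically smooth, so one application of Itô's formula gives a bias of first order in the step, uniformly in time and in the number of particles. We also give brief proofs of the two companion results, uniform propagation of chaos and exponential convergence to equilibrium, for centered initial laws with enough moments.

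*AMS subject classifications.* Primary 65C35; secondary 35K55, 65C05, 82C22.

*Key words and phrases.* Granular media equation, implicit Euler scheme, synchronous coupling, Gaussian concentration, propagation of chaos.

## 1. Introduction

The granular media equation

$$\frac{\partial u}{\partial t}=\nabla\cdot[\nabla u+u\,\nabla W*u] \tag{1.1}$$

governs a flow $(u_t)_{t\ge0}$ of probability measures on $\mathbb R^d$. Throughout, $W$ is a $C^1$ function, normalized by $W(0)=0$. We assume that, for some $\lambda>0$, some integer $q\ge1$, some constant $C_W$ and all $x,y$,

$$W(-x)=W(x), \tag{A1}$$

$$\langle x-y,\nabla W(x)-\nabla W(y)\rangle\ge\lambda|x-y|^2, \tag{A2}$$

$$|\nabla W(x)-\nabla W(y)|\le C_W|x-y|\,(1+|x|^{q-1}+|y|^{q-1}). \tag{A3}$$

These are the hypotheses of Malrieu [11], with the bound $\operatorname{Hess}W\ge\lambda$ written in integrated form. They imply that $\nabla W$ is odd, that $W(x)\ge\lambda|x|^2/2$ and that $|\nabla W(x)|=O(1+|x|^q)$.

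A *nonlinear process* is a solution of

$$d\overline X_t=\sqrt2\,dB_t-\nabla W*u_t(\overline X_t)\,dt,\qquad \mathcal L(\overline X_t)=u_t, \tag{1.2}$$

whose moment of order $q$ is locally bounded in time. Its laws solve (1.1). It exists when $u_0$ has sufficiently many moments (see [2] and [6, Theorem 2.6]), and, as in [11], the statements about it presuppose its existence. The equation is invariant under translations, so we work with centered laws. The *equilibrium* $u_\infty$ is the centered minimizer of the free energy

$$\eta(u)=\int u\log u\,dx+\frac12\iint W(x-y)\,u(dx)\,u(dy)$$

among probability densities with finite second moment.

Let $\Pi$ be the orthogonal projection of $(\mathbb R^d)^N$ onto $\mathcal M=\{x:\sum_ix_i=0\}$. Let $B=(B^1,\dots,B^N)$ consist of independent Brownian motions, independent of all initial data, and put

$$b_i(x)=\frac1N\sum_{j=1}^N\nabla W(x_i-x_j),\qquad b=(b_1,\dots,b_N).$$

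The projected particle system of [11] and its implicit Euler scheme with step $\gamma>0$ are the $\mathcal M$-valued processes

$$dY_t=\sqrt2\,\Pi\,dB_t-b(Y_t)\,dt, \tag{1.3}$$

$$Z_{n+1}=Z_n-\gamma\,b(Z_{n+1})+\sqrt2\,\Pi\,(B_{(n+1)\gamma}-B_{n\gamma}). \tag{1.4}$$

We write $\overline X=(\overline X^1,\dots,\overline X^N)$ for independent copies of the nonlinear process, with $\overline X^i$ driven by $B^i$.

The purpose of [11] is to simulate $u_\infty$ with Gaussian confidence intervals. It is reached through three results, Theorems 1.3–1.5 there, and we prove all three. The first two concern continuous time.

**THEOREM 1.1.** *Assume* (A1)–(A3). *Let $u_0$ be centered with a finite moment of order $2q$, and let $Y_0=\Pi\overline X_0$. There is a constant $C$ such that, for all $N\ge1$ and $i\le N$,*

$$\sup_{t\ge0}\mathbb E|Y_t^i-\overline X_t^i|^2\le\frac CN.$$

**THEOREM 1.2.** *Under the same assumptions on $W$ and $u_0$, the quadratic Wasserstein distance satisfies*

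$$\mathrm W_2(u_t,u_\infty)\le e^{-\lambda t}\,\mathrm W_2(u_0,u_\infty),\qquad t\ge0.$$

The third is the main result. Its statement in [11] does not specify $Z_0$, and the concentration estimate is proved there for a deterministic starting point. We allow any $Z_0\in\mathcal M$ such that, for some $A\ge0$,

$$\mathbb E\,e^{\theta|Z_0|}\le\exp\Big(A\sqrt N\,\theta+\frac{\theta^2}{2\lambda}\Big)\qquad\text{for all }\theta\ge0. \tag{I}$$

A deterministic $Z_0$ satisfies (I) with $A=|Z_0|/\sqrt N$. Remark 5.3 treats random starting points and shows that the result is false without a tail condition.

**THEOREM 1.3.** *Assume* (A1)–(A3) *and* (I). *There is a constant $c$, depending only on $W$, $\lambda$ and $A$, such that, for all $N\ge1$, $\gamma>0$, $n\ge0$, $r\ge0$ and every $1$-Lipschitz function $f$,*

$$\mathbb P\Bigg(\bigg|\frac1N\sum_{i=1}^Nf(Z_n^i)-\int f\,du_\infty\bigg|\ge r+c\gamma+\frac c{\sqrt N}+ce^{-\lambda\gamma n}\Bigg)\le2e^{-N\lambda r^2/2}.$$

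In [11] the scheme is compared with $Y$, then $Y$ with $\overline X$, and then $u_t$ with $u_\infty$. The first comparison is quoted from Talay [16]. It is a weak error estimate of order $\gamma$, needed for Lipschitz test functions and with a constant independent of $n$ and $N$. The last comparison uses the Bakry–Émery criterion and the Otto–Villani theorem. Concentration comes from a logarithmic Sobolev inequality for the iterated kernel of the scheme, a method developed further in [12].

Among later works, [7] studies a split-step scheme for superlinear convolution drifts. Uniform-in-time bounds for backward Euler schemes appear in [1, 17], where the drift is Lipschitz in its measure argument. For the explicit scheme of a linear Langevin equation, a bias of order $\gamma$ is classically obtained from bounds on third derivatives [8], which (A3) does not provide. Pedrotti and Whalley [14] recently removed this requirement for potentials with bounded Hessian, by means of a discrete Poisson equation and spectral calculus.

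We avoid this difficulty by never discretizing $Y$. Instead, we insert $N$ independent *stationary nonlinear processes* into the recursion (1.4) and measure the defect. These are diffusions in the fixed space $\mathbb R^d$, with drift $-\nabla W*u_\infty$. This drift is smooth even when $W$ is not, because derivatives can be placed on $u_\infty$. Itô's formula then bounds the defect, and a single scalar recursion produces all three error terms of Theorem 1.3. The proof needs no weak error theory, no ergodic estimate or moment bound for the particles or the scheme, and neither Theorem 1.1 nor Theorem 1.2. Apart from elementary stochastic calculus, it uses only the concentration inequality for a standard Gaussian vector.

Several ingredients are borrowed. The projection and the monotonicity of $b$ come from [11], and synchronous coupling with independent copies is classical [15]. Coupling a scheme with a stationary diffusion, and separating the martingale part of the local error, is done in [8]. Nguyen and Vu [13] compare an explicit particle algorithm for variational inference with a stationary array, for Lipschitz gradients and with an error of order $\sqrt\gamma$. Deriving concentration from the Gaussian increments of a scheme follows [9]. Our contribution is to use the smoothness of the stationary drift so that one comparison suffices. For Theorems 1.1 and 1.2 we claim only a compressed form of the coupling arguments of [11, 6]. Exponential convergence is due to [4], and the contraction form of Theorem 1.2 to [5].

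Section 2 collects the facts needed about $b$ and $u_\infty$. Sections 3 and 4 prove Theorems 1.1 and 1.2. Section 5 proves Theorem 1.3 and depends only on Section 2.

## 2. The drift and the equilibrium

For a random vector $X$ in $(\mathbb R^d)^N$ and a probability measure $u$ on $\mathbb R^d$, set

$$\|X\|^2=\frac1N\,\mathbb E|X|^2,\qquad m(u)^2=\int|x|^2\,u(dx),\qquad \sigma(u)^2=\iint|\nabla W(x-y)|^2\,u(dx)\,u(dy).$$

### 2.1. Monotonicity and sampling error

Since $b$ depends only on differences and $\nabla W$ is odd, we have $b=b\circ\Pi=\Pi\circ b$. For $x,y\in\mathcal M$ and $z=x-y$, symmetrization in $(i,j)$ and (A2) give

$$\begin{aligned}\langle z,b(x)-b(y)\rangle&=\frac1{2N}\sum_{i,j}\big\langle z_i-z_j,\nabla W(x_i-x_j)-\nabla W(y_i-y_j)\big\rangle\\&\ge\frac\lambda{2N}\sum_{i,j}|z_i-z_j|^2=\lambda|z|^2.\end{aligned} \tag{2.1}$$

In particular, (1.3) has a unique global strong solution.

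**LEMMA 2.1.** *Let $X^1,\dots,X^N$ be independent with a common centered law $u$ having a finite moment of order $2q$. Put $\varepsilon^i(X)=b_i(X)-\nabla W*u(X^i)$. Then*

$$\|X-\Pi X\|=\frac{m(u)}{\sqrt N},\qquad\|\varepsilon(X)\|\le\frac{\sigma(u)}{\sqrt N}.$$

PROOF. Each coordinate of $X-\Pi X$ is the empirical mean, which gives the equality. Next, $\varepsilon^i(X)=N^{-1}\sum_j\zeta_j$ with $\zeta_j=\nabla W(X^i-X^j)-\nabla W*u(X^i)$. Given $X^i$, the term $\zeta_i=-\nabla W*u(X^i)$ is constant and the others are independent and centered. The $N$ terms are therefore orthogonal in $L^2$, and each has second moment at most $\sigma(u)^2$. □

### 2.2. The stationary process

The next lemma is standard. We include its proof to keep the paper self-contained.

**LEMMA 2.2.** *The functional $\eta$ has a centered minimizer. Any such minimizer $u_\infty$ is proportional to $e^{-V}$, where $V=W*u_\infty\ge\lambda|\cdot|^2/2$.*

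PROOF. Let $g$ be the law $\mathcal N(0,\lambda^{-1}\mathrm{Id})$, let $W_0=W-\lambda|\cdot|^2/2\ge0$, and let Ent denote relative entropy. For centered $u$,

$$\eta(u)=\operatorname{Ent}(u\,|\,g)+\frac12\iint W_0(x-y)\,u(dx)\,u(dy)+\text{const}.$$

Both terms are nonnegative and weakly lower semicontinuous, and a bound on the first bounds the second moment. A minimizing sequence thus has a centered limit point, which is a minimizer.

Let $u$ be a centered minimizer. By translation invariance it also minimizes $\eta$ without the centering constraint. Jensen's inequality gives $V:=W*u\ge W\ge\lambda|\cdot|^2/2$, and $\int V\,du<\infty$. Hence there is a probability density $v$ proportional to $e^{-V}$. The integrals of $W(x-y)$ against $u\otimes v$ and $v\otimes v$ are finite. Expanding the interaction term and using convexity of the entropy, we get, as $s\downarrow0$,

$$\begin{aligned}0\le\eta\big((1-s)u+sv\big)-\eta(u)&=\operatorname{Ent}\big((1-s)u+sv\,|\,v\big)-\operatorname{Ent}(u\,|\,v)+O(s^2)\\&\le-s\operatorname{Ent}(u\,|\,v)+O(s^2).\end{aligned}$$

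So $u=v$. □

Fix such a minimizer; its uniqueness will follow from Theorem 1.2. The following observation is what shortens the proof of Theorem 1.3.

**LEMMA 2.3.** *The field $\beta=\nabla V=\nabla W*u_\infty$ is $C^\infty$, and all its derivatives have polynomial growth.*

PROOF. Since $u_\infty$ has Gaussian tails, $V$ and $\nabla V$ are continuous with polynomial growth. Suppose that the same is true of the derivatives of $V$ up to order $k$. Then those of $u_\infty\propto e^{-V}$ up to order $k$ are continuous and bounded by a polynomial times $e^{-\lambda|x|^2/2}$. Thus $\partial^\alpha\nabla V=\nabla W*\partial^\alpha u_\infty$ is continuous with polynomial growth for $|\alpha|\le k$. Induction on $k$ concludes. □

Let $S_0^1,\dots,S_0^N$ be independent with law $u_\infty$, and solve

$$dS_t^i=\sqrt2\,dB_t^i-\beta(S_t^i)\,dt. \tag{2.2}$$

This is the Langevin diffusion of the uniformly convex potential $V$, started from its invariant law. At every time the $S_t^i$ are therefore independent with law $u_\infty$. In particular, they are nonlinear processes.

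## 3. Propagation of chaos, uniformly in time

**PROPOSITION 3.1.** *Let $u_0$ be centered with a finite moment of order $2q$. There is a constant $C$, independent of $N$ and $t$, such that every solution of* (1.3) *with square integrable initial value satisfies*

$$\|Y_t-\overline X_t\|\le e^{-\lambda t}\,\|Y_0-\Pi\overline X_0\|+\frac C{\sqrt N}.$$

PROOF. We first bound $m(u_t)$ and $\sigma(u_t)$ by looking at differences, as is done for particles in [6, Proposition 2.2]. Let $H$ be the difference of two independent copies of the nonlinear process, and let $p=2q$. The field $\nabla W*u_t$ inherits (A2). By Itô's formula, the drift of $|H_t|^p$ is thus at most

$$2p(p+d-2)|H_t|^{p-2}-\lambda p|H_t|^p\le C'-\lambda|H_t|^p.$$

Localization and Fatou's lemma, applied to $e^{\lambda t}|H_t|^p$, give $\mathbb E|H_t|^p\le\mathbb E|H_0|^p+C'/\lambda$. The mean drift in (1.2) is $-\mathbb E\nabla W(H_t)=0$, so $u_t$ stays centered. Consequently $m(u_t)^2=\frac12\mathbb E|H_t|^2$ and $\sigma(u_t)^2=\mathbb E|\nabla W(H_t)|^2$ are bounded in $t$.

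Now put $D=\Pi\overline X-Y$, and let $\varepsilon_t$ be the sampling error of Lemma 2.1 for $\overline X_t$. The Brownian terms cancel, leaving

$$\dot D_t=-\big(b(\Pi\overline X_t)-b(Y_t)\big)+\Pi\varepsilon_t.$$

By (2.1), $\frac d{dt}|D_t|\le-\lambda|D_t|+|\varepsilon_t|$ almost everywhere. Integration and Minkowski's inequality give

$$\|D_t\|\le e^{-\lambda t}\|D_0\|+\lambda^{-1}\sup_s\|\varepsilon_s\|.$$

Lemma 2.1 yields the claim with $C=\sup_sm(u_s)+\lambda^{-1}\sup_s\sigma(u_s)$. □

PROOF OF THEOREM 1.1. Take $Y_0=\Pi\overline X_0$. By exchangeability, $\mathbb E|Y_t^i-\overline X_t^i|^2=\|Y_t-\overline X_t\|^2$. □

## 4. Long time behavior of the nonlinear process

PROOF OF THEOREM 1.2. Choose the pairs $(\overline X_0^i,S_0^i)$ independently, according to an optimal coupling of $u_0$ and $u_\infty$, and let $Y_0=\Pi\overline X_0$. Apply Proposition 3.1 to this same $Y$ twice, once with $\overline X$ and once with $S$. This gives

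$$\|\overline X_t-S_t\|\le e^{-\lambda t}\,\|\overline X_0-S_0\|+\frac{C''}{\sqrt N}.$$

Since $\|\overline X_t-S_t\|^2=\mathbb E|\overline X_t^1-S_t^1|^2$ does not depend on $N$, it remains to let $N\to\infty$. □

## 5. Confidence intervals for the implicit Euler scheme

The field $b$ is the gradient of the convex function $U(x)=\frac1{2N}\sum_{i,j}W(x_i-x_j)$. Minimizing $\frac12|y-x|^2+\gamma U(y)$ over $y\in\mathcal M$ shows that $\mathrm{Id}+\gamma b$ maps $\mathcal M$ onto itself. By (2.1) it has an inverse $J$, and

$$|J(x)-J(y)|\le\rho\,|x-y|,\qquad\rho:=\frac1{1+\lambda\gamma}. \tag{5.1}$$

With $t_n=n\gamma$ and $\xi_n=B_{t_{n+1}}-B_{t_n}$, the scheme reads

$$Z_{n+1}=J\big(Z_n+\sqrt2\,\Pi\xi_n\big). \tag{5.2}$$

### 5.1. Comparison with the stationary process

Let $L=\Delta-\beta\cdot\nabla$ act on each component of a vector field. Put $m=m(u_\infty)$, $\sigma=\sigma(u_\infty)$ and

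$$\kappa_1^2=\frac1{3\lambda}\int|\nabla\beta|_{\mathrm{HS}}^2\,du_\infty,\qquad\kappa_2^2=\frac1{4\lambda^2}\int|L\beta|^2\,du_\infty,$$

where $|\cdot|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm. These four constants are finite by Lemmas 2.2 and 2.3. They involve neither $N$ nor $\gamma$.

**PROPOSITION 5.1.** *If $Z_0=z\in\mathcal M$ is deterministic, then, for every $n\ge0$,*

$$\|Z_n-S_{t_n}\|\le(\kappa_1+\kappa_2)\gamma+\frac{m+\sigma/\lambda}{\sqrt N}+\rho^n\Big(m+\frac{|z|}{\sqrt N}\Big).$$

PROOF. Integration by parts and Itô's formula for $\beta(S^i)$ give

$$\gamma\beta(S^i_{t_{n+1}})-\int_{t_n}^{t_{n+1}}\beta(S_s^i)\,ds=\int_{t_n}^{t_{n+1}}(s-t_n)\,d\beta(S_s^i)=M_n^i+R_n^i,$$

where

$$M_n^i=\sqrt2\int_{t_n}^{t_{n+1}}(s-t_n)\nabla\beta(S_s^i)\,dB_s^i,\qquad R_n^i=\int_{t_n}^{t_{n+1}}(s-t_n)L\beta(S_s^i)\,ds.$$

Since $\beta(S_t^i)=b_i(S_t)-\varepsilon^i(S_t)$, equation (2.2) becomes

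$$S_{t_{n+1}}+\gamma\,b(S_{t_{n+1}})=S_{t_n}+\sqrt2\,\xi_n+M_n+R_n+\gamma\,\varepsilon(S_{t_{n+1}}).$$

After projection, this is the recursion (5.2) with a perturbation:

$$\Pi S_{t_{n+1}}=J\Big(\Pi S_{t_n}+\sqrt2\,\Pi\xi_n+\Pi\big[M_n+R_n+\gamma\,\varepsilon(S_{t_{n+1}})\big]\Big). \tag{5.3}$$

Set $a=\kappa_1\gamma$ and $\delta=\kappa_2\gamma+\sigma/(\lambda\sqrt N)$. By stationarity, the Itô isometry, Minkowski's inequality and Lemma 2.1,

$$\|M_n\|^2=2\lambda\gamma\,a^2,\qquad\|R_n\|+\gamma\,\|\varepsilon(S_{t_{n+1}})\|\le\lambda\gamma\,\delta.$$

Let $e_n=\|\Pi S_{t_n}-Z_n\|$. The vector $\Pi M_n$ is centered given the past at time $t_n$, so it is orthogonal in $L^2$ to $\Pi S_{t_n}-Z_n$. Comparing (5.2) with (5.3) through (5.1), we obtain

$$(1+\lambda\gamma)\,e_{n+1}\le\sqrt{e_n^2+2\lambda\gamma\,a^2}+\lambda\gamma\,\delta. \tag{5.4}$$

For $x\ge0$,

$$\sqrt{(a+x)^2+2\lambda\gamma a^2}\le x+a\sqrt{1+2\lambda\gamma}\le x+(1+\lambda\gamma)a.$$

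Taking $x=\delta+\rho^ne_0$, we deduce from (5.4) by induction that

$$e_n\le a+\delta+\rho^ne_0.$$

Finally, $e_0\le m+|z|/\sqrt N$, and $\|S_{t_n}-\Pi S_{t_n}\|=m/\sqrt N$ by Lemma 2.1. □

### 5.2. Deviations from the mean

We use the following classical inequality.

**THEOREM 5.2** (Gaussian concentration [3, Theorem 5.5]). *If $G$ is a standard Gaussian vector and $\Phi$ is a real $\ell$-Lipschitz function, then $\mathbb E\,e^{\theta(\Phi(G)-\mathbb E\Phi(G))}\le e^{\theta^2\ell^2/2}$ for all real $\theta$.*

PROOF OF THEOREM 1.3. Put $F=\frac1N\sum_if(Z_n^i)-\int f\,du_\infty$, and first fix $Z_0=z$. The map $x\mapsto\frac1N\sum_if(x_i)$ is $N^{-1/2}$-Lipschitz, and each $S_{t_n}^i$ has law $u_\infty$. Proposition 5.1 thus gives

$$|\mathbb EF|\le\|Z_n-S_{t_n}\|\le\delta_n+\rho^n\frac{|z|}{\sqrt N},\qquad\delta_n:=(\kappa_1+\kappa_2)\gamma+\frac{m+\sigma/\lambda}{\sqrt N}+m\rho^n.$$

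By (5.1) and (5.2), $Z_n$ is a function of the standard Gaussian vector $G=\gamma^{-1/2}(\xi_0,\dots,\xi_{n-1})$, and two values $G,G'$ lead to

$$|Z_n-Z_n'|\le\sqrt{2\gamma}\,\sum_{k=0}^{n-1}\rho^{n-k}|G_k-G_k'|\le\sqrt{\frac{1-\rho^{2n}}\lambda}\;|G-G'|.$$

The last step uses the Cauchy–Schwarz inequality and $\rho^{-2}-1\ge2\lambda\gamma$. By Theorem 5.2, for $\theta\ge0$,

$$\mathbb E\big[e^{\pm\theta F}\,\big|\,Z_0\big]\le\exp\Big(\theta\delta_n+\frac{\theta\rho^n}{\sqrt N}|Z_0|+\frac{\theta^2(1-\rho^{2n})}{2\lambda N}\Big).$$

Integrating over $Z_0$ with the help of (I), we get

$$\mathbb E\,e^{\pm\theta F}\le\exp\Big(\theta(\delta_n+A\rho^n)+\frac{\theta^2}{2\lambda N}\Big).$$

Markov's inequality with $\theta=\lambda Nr$ then yields

$$\mathbb P\big(|F|\ge r+\delta_n+A\rho^n\big)\le2e^{-N\lambda r^2/2}.$$

It remains to replace $\rho^n$ by an exponential. With $h=\lambda\gamma$, we have $\rho\ge e^{-h}\ge1-h=\rho(1-h^2)$. Hence

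$$\rho^n-e^{-nh}\le n\rho^{n-1}(\rho-e^{-h})\le nh^2\rho^n\le\frac{nh^2}{1+nh}\le h.$$

The theorem follows with

$$c=\max\big\{\kappa_1+\kappa_2+\lambda(m+A),\ m+\sigma/\lambda,\ m+A\big\}.\qquad\square$$

**REMARK 5.3** (Random starting points).

(a) For an arbitrary $Z_0\in\mathcal M$, conditioning shows that Theorem 1.3 holds with the observable quantity $|Z_0|/\sqrt N$ in place of $A$ in the formula for $c$.

(b) Let $Z_0=\Pi X_0$, where the $X_0^i$ are independent with law $u_0$, and suppose that $K=\log\int e^{\lambda|x|^2/2}\,du_0$ is finite. Then (I) holds for every $N$ with $A=K+1/(2\lambda)$. Indeed, Young's inequality gives $\log\mathbb Ee^{\theta|Z_0|}\le KN+\theta^2/(2\lambda)$. This suffices for $\theta\ge\sqrt N$, and convexity in $\theta$ handles $\theta\le\sqrt N$.

(c) A deterministic $c$ requires a condition of this kind. For $N=2$, $n=0$ and $f=|\cdot|$, the conclusion of Theorem 1.3 bounds the tail of $|X_0^1-X_0^2|/2$ by $2e^{-\lambda r^2}$, up to a shift in $r$. This fails for heavy-tailed $u_0$. It also fails for $u_0=\mathcal N(0,s^2\mathrm{Id})$ with $s^2>1/\lambda$, whereas for $s^2\le1/\lambda$ Theorem 5.2 gives (I) with $A=s\sqrt d$. For these Gaussian laws, condition (I) is therefore sharp.
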